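# Exact Criteria and Error Exponents for Estimating the Information Source on Regular Trees under Decaying Diffusion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information that loses strength as it travels can reveal its origin. Woo and Choi studied the Susceptible-Infected model on the $d$-regular tree, $d\ge3$, with exponential delays whose rate at distance $h$ from the source is $\lambda_h=\lambda_0p^{-h}$. They showed that the detection probability tends to one if $p\ge d-1$. We settle this question for every positive non-increasing sequence of rates. Given the rates and one snapshot of $N$ nodes, the Maximum Likelihood Estimator (MLE) finds the source with probability tending to one if and only if $\sum_h(d-1)^h(1-\lambda_{h+1}/\lambda_h)^2=\infty$. The rumor center does so if and only if $\lambda_h\to0$, which is a strictly stronger condition. For $\lambda_h=\lambda_0p^{-h}$ with any $p>1$, both estimators have error probability $\exp(-\Theta(N^\alpha))$, where $\alpha=\min\{1,\log p/\log(d-1)\}$. For $1<p<d-1$ we find the exact first-order asymptotics of this exponent.

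**Keywords:** information source detection; decaying diffusion rate; maximum likelihood estimator; rumor center; error exponent

## 1. Introduction

When a rumor or a computer virus is noticed, the available evidence is often just the set of nodes it has reached. Source estimation asks which of these nodes started the spread. If all edges of a regular tree transmit at the same rate, one snapshot is not enough for reliable detection. Shah and Zaman [2,3] proved that the MLE is then a graph center, called the *rumor center*, and that its limiting detection probability is at most $1-\ln2\approx0.307$.

Woo and Choi [1] observed that decay changes this picture. Their Theorem 2 gives detection probability one on the $d$-regular tree when every hop divides the rate by a factor $p\ge d-1$. Their Theorem 3 evaluates the detection probability for a family of rates that decay to a positive limit, with $p=d-1$. Both results start from an identity special to $p=d-1$: each infection changes the total diffusion rate by the same amount. Other decay patterns, including power laws, are left open in [1].

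We treat all non-increasing rates on regular trees of degree $d\ge3$. The contributions are the following.

- First, we show that the rumor center has detection probability tending to one exactly when the rates tend to zero, however slowly. We also give an explicit error bound for every snapshot size (Theorem 1).
- Second, and this is the main result, we give a necessary and sufficient condition for the MLE with known rates to have detection probability tending to one (Theorem 2). The rates need not tend to zero. For the generalized exponential decay of [1] with non-constant rates and a positive limit, the condition is $p\le\sqrt{d-1}$. In particular, the MLE is not in general the rumor center, contrary to Proposition 1 of [1].
- Third, for simple exponential decay we determine the order of the optimal error exponent for all $p>1$, and its exact asymptotics for $1<p<d-1$ (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated in Section 4 and proved in Section 5. Section 6 works out examples, Sections 7 and 8 close the paper, and Appendix A contains the proofs of the lemmas.

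## 2. Related Work

Three groups of earlier results are relevant.

(i) **Single source estimation.** The homogeneous model is analyzed in [2,3]. Detection improves with several independent snapshots [4] or a set of suspects [5]. Bubeck et al. [6] and Khim and Loh [7] used subtree sizes to confine the source to a set of bounded size, and we use the same idea as a preliminary step. The closest work is [1], which introduced the problem studied here. Its proofs analyze the rumor center, so we read its theorems as statements about that estimator. Our proofs do not rely on them.

(ii) **Growth with depth-dependent rates.** Under simple exponential decay, each branch at the source is the random tree of Aldous and Shields [8], who proved a law of large numbers in the binary case. Dean and Majumdar [9] derived backward equations for the size and found a transition in its variance at $p=\sqrt{d-1}$. Best and Pfaffelhuber [10] computed the mean and covariance of the binary profile. These results already indicate that the branches have asymptotically equal sizes for every $p>1$. For these particular rates, our contribution is therefore the optimal error exponent. Increasing rates are studied in [11], and the depth of recursive trees with general depth weights in [12]. These papers concern growth rather than source estimation.

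(iii) **Probabilistic tools.** The criterion in Theorem 2 is modeled on Kakutani's dichotomy for product measures [13]. Its necessity follows from the standard two-point Hellinger bound [14]. Sufficiency needs a separate argument, because the snapshot does not show the delays. We also use the mass-transport idea [15] and the classical mean-square method for branching processes [16]. Lemma 2 below can be viewed as replacing the Pólya urn identity in [1] by an inequality.

## 3. Model and Estimator

Let $G$ be the infinite $d$-regular tree. Throughout, $d\ge3$ and $b:=d-1$. A *rate profile* is a sequence $\lambda_0\ge\lambda_1\ge\cdots$ of positive numbers, and $\lambda_\infty\ge0$ denotes its limit.

Root $G$ at the source $v^*$. For $x\ne v^*$, let $|x|$ be its depth, $\bar x$ its parent, and $T_x$ the set consisting of $x$ and its descendants. Node $x$ is infected at time $S_x=S_{\bar x}+\tau_x$, where $S_{v^*}=0$ and the delays $\tau_x$ are independent and exponential with rate $\lambda_{|x|-1}$. Let $G(t)$ be the infected set at time $t$. The snapshot $G_N$ is the set of the first $N$ infected nodes. We write $P_v$ for the law with source $v$, and $P(A|v):=P_v(G_N=A)$.

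**Estimators.** An estimator outputs a node $y$ of the snapshot $A$ with some probability $\gamma(A,y)$. It is *equivariant* if $\gamma$ is invariant under automorphisms of $G$, in which case its error probability does not depend on the source. We consider two equivariant estimators, with ties broken uniformly.

- The MLE $\hat v_{ml}$ maximizes $P(G_N|v)$ over $v\in G_N$. It uses the rate profile.
- The rumor center $\hat v_{rc}$ is a node whose removal from $G_N$ leaves components of size at most $N/2$. If all these components are smaller than $N/2$, that node is the only rumor center. This estimator does not use the profile.

Their error probabilities are denoted by $e_{ml}(N)$ and $e_{rc}(N)$. The *overlap* of two possible sources is
$$\omega_N(u,v):=\sum_A\min\{P(A|u),P(A|v)\}.$$
The following standard facts make the MLE the right benchmark.

**Proposition 1.** *(a) The MLE has the smallest error probability among equivariant estimators. In particular, $e_{ml}(N)\le e_{rc}(N)$.*

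*(b) For $u\ne v$, every estimator has error probability at least $\omega_N(u,v)/2$ under $P_u$ or under $P_v$.*

## 4. Main Results

### 4.1. Probability of Correct Detection

We begin with the rumor center. For $L\ge1$, define
$$\Phi(L):=\inf_{0\le h\le j}\ b^h\,(1+Lb^{-j})\,\frac{\lambda_h}{\lambda_j}.\tag{1}$$

**Theorem 1.** *For every $d\ge3$, every rate profile and every $N\ge1$,*
$$e_{rc}(N)\le2d\exp\Big(-\frac{\Phi(N)}{12^4(d-2)}\Big).\tag{2}$$
*If $\lambda_\infty=0$, then $\Phi(N)\to\infty$, so $e_{rc}(N)\to0$. If $\lambda_\infty>0$, then $\liminf_Ne_{rc}(N)>0$.*

The MLE needs much less decay.

**Theorem 2.** *For every $d\ge3$ and every rate profile, $e_{ml}(N)\to0$ if and only if*
$$\sum_{h\ge0}(d-1)^h\Big(1-\frac{\lambda_{h+1}}{\lambda_h}\Big)^2=\infty.\tag{3}$$
*If the series converges, then for every $N\ge2$ and every pair of adjacent nodes, each estimator has error probability at least*
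$$\frac1{4d}\prod_{h\ge0}\Big(\frac{4\lambda_h\lambda_{h+1}}{(\lambda_h+\lambda_{h+1})^2}\Big)^{2b^{h+1}}>0\tag{4}$$
*for at least one choice of source in the pair.*

Moving the source by one hop shifts the index of the rate on all edges but one. The series in (3) measures the total statistical effect of this shift on the delays. The theorem says that whenever this effect is infinite, it can be seen in a single snapshot without time stamps.

**Definition 1** (Exponential Decay [1]). *For $p>1$ and $0\le r\le p-1$, generalized exponential decay is the profile*
$$\lambda_h=\frac{\lambda_0}{p^h}\Big(1+r\sum_{l=1}^hp^{h-l}\Big)=\lambda_0\Big[\frac r{p-1}+\Big(1-\frac r{p-1}\Big)p^{-h}\Big].$$
*The case $r=0$ is called simple exponential decay.*

If $0<r<p-1$, then $\lambda_\infty>0$ and $1-\lambda_{h+1}/\lambda_h=\Theta(p^{-h})$. Theorems 1 and 2 therefore give a sharp threshold.

**Corollary 1.** *Under generalized exponential decay with $0<r<p-1$, we have $e_{ml}(N)\to0$ if and only if $p\le\sqrt{d-1}$. For every such profile, $\liminf_Ne_{rc}(N)>0$.*

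Thus, when the limiting rate is positive, it is a slow approach to the limit that makes the source detectable.

### 4.2. Error Exponent

**Theorem 3.** *Let $d\ge3$, let $\lambda_h=\lambda_0p^{-h}$ with $p>1$, and put $\alpha=\min\{1,\log p/\log b\}$.*

*(a) There are $c,C>0$, depending on $d$ and $p$, such that for all large $N$,*
$$e^{-CN^\alpha}\le e_{ml}(N)\le e_{rc}(N)\le e^{-cN^\alpha}.$$

*(b) If $1<p<d-1$, then*
$$-\log e_{ml}(N)\sim-\log e_{rc}(N)\sim(d-1)\Big(1-\frac1p\Big)t_N,$$
*where $t_N$ is the unique positive solution of*
$$\sum_{n\ge1}\frac{t^n}{n!}\prod_{j=1}^{n-1}(bp^{-j}-1)=\frac N2.\tag{5}$$

By part (a) and the Borel–Cantelli lemma, almost surely both estimators are correct for all large $N$. They are therefore correct on $G(t)$ for all large $t$. This contains Theorem 2 of [1]. The value $p=d-1$ in that theorem turns out to be the point at which the error becomes exponentially small in $N$.

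## 5. Proof of Results

Lemmas are stated where they are first needed and proved in Appendix A.

### 5.1. Proof of Proposition 1

For an equivariant estimator, put $F(x,y)=\frac1N\sum_{A\ni x,y}P(A|y)\gamma(A,y)$, where $A$ ranges over connected sets of $N$ nodes. Some automorphism exchanges $x$ and $y$, so $F(x,y)=F(y,x)$. Hence
$$P_v(\hat v=v)=\sum_xF(x,v)=\sum_yF(v,y)=\frac1N\sum_{A\ni v}\sum_{y\in A}P(A|y)\gamma(A,y).$$
The MLE maximizes every inner sum, which proves (a).

For (b), set $\gamma(A,y)=0$ when $y\notin A$. Since $\gamma(A,u)+\gamma(A,v)\le1$, each $A$ contributes at least $\min\{P(A|u),P(A|v)\}$ to the sum of the two error probabilities. ∎

### 5.2. Proof of Theorem 1

We describe a subtree by its boundary edges. A *particle of type $j$* splits at rate $\lambda_j$ into $b$ particles of type $j+1$. Start from one particle of type $h$. Let $B_h(t)$ be the number of particles at time $t$, let $\Lambda_h(t)$ be the sum of their rates, and put $f_h(t)=EB_h(t)$. For $|x|=h+1$, the process
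$$t\mapsto1+(b-1)\,|G(S_{\bar x}+t)\cap T_x|\tag{6}$$
is a copy of $B_h$ that depends only on the delays in $T_x$. Every split preserves the identity
$$\sum_{\text{particles}}b^{-\text{type}}=b^{-h}\tag{7}$$
(compare [10, Remark 2.5]). Put $\theta=(b-1)\lambda_\infty$ and $\rho_h=(1+\theta/\lambda_h)/b$.

**Lemma 1.** *Each $f_h$ is continuously differentiable, strictly increasing and unbounded, and*
$$f_h'=\lambda_h(bf_{h+1}-f_h)=(b-1)E\Lambda_h.\tag{8}$$
*As $t\to\infty$, we have $f_{h+1}(t)/f_h(t)\to\rho_h$ and $f_h(t-s)/f_h(t)\to e^{-\theta s}$ for each fixed $s$.*

The next lemma compares $B_h$ with a gamma variable. It is the main tool for Lemmas 3 and 4.

**Lemma 2.** *Let $a\ge0$ and $g_h=f_h+ab^{-h}$. Suppose that numbers $k_h>0$ and $q_h\in[0,1]$ satisfy*
$$k_hf_h'(t)\le q_h\lambda_hg_h(t),\qquad k_h+q_h\le bk_{h+1}\qquad(h\ge0,\ t\ge0).\tag{9}$$
*Then, whenever $s>-k_h/g_h(t)$,*
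$$Ee^{-s(B_h(t)+ab^{-h})}\le\big(1+sg_h(t)/k_h\big)^{-k_h}.$$

Let $Z=(B_0-1)/(b-1)$, which is distributed as the size of one branch at the source, and let $m(t)=EZ(t)$. Set $Z(t)=m(t)=0$ for $t<0$.

**Lemma 3.** *Let $Z_1,\dots,Z_\ell$ be independent copies of $Z$. If $L\ge1$, $0<\varepsilon\le1$ and $m(t_i)\le L$ for all $i$, then*
$$P\Big(\Big|\sum_{i=1}^\ell\big(Z_i(t_i)-m(t_i)\big)\Big|\ge\varepsilon\ell L\Big)\le2\exp\Big(-\frac{\varepsilon^2\ell\,\Phi(L)}{144(b-1)}\Big).$$

Choose $t$ with $m(t)=5N/12$. Suppose that each of the $d$ branches has size strictly between $N/3$ and $N/2$ at time $t$. Then $|G(t)|>N$, so $G_N\subseteq G(t)$ and $v^*$ is the only rumor center of $G_N$. Lemma 3 with $\ell=1$, $L=N$ and $\varepsilon=1/12$, together with a union bound, gives (2).

Now let $\lambda_\infty=0$ and fix $K$. Only finitely many pairs $h\le j$ satisfy $b^h\lambda_h/\lambda_j<K$, and for each of them the term in (1) tends to infinity with $L$. Hence $\Phi(L)\ge K$ for large $L$.

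For $\lambda_\infty>0$ we need the limiting shape of the snapshot.

**Lemma 4.** *Let $\lambda_\infty>0$. For each $x\ne v^*$ there is an almost surely positive variable $W_x$, determined by the delays in $T_x$ and with a law depending only on $|x|$, such that the following holds. Put*
$$M_x=c_{|x|}e^{-\theta S_{\bar x}}W_x,\qquad c_n=\prod_{j=0}^{n-2}\rho_j,\qquad M=\sum_{|x|=1}M_x.$$

*(a) $\sup_xE|\log W_x|^k<\infty$ for every $k\ge1$.*

*(b) Almost surely, $M_x$ is the sum of $M_y$ over the children $y$ of $x$. The law of the family $(M_x)$ is invariant under automorphisms fixing $v^*$.*

*(c) $|G_N\cap T_x|/N\to M_x/M$ in probability as $N\to\infty$.*

*(d) $\max_{|x|=R}M_x\to0$ in probability as $R\to\infty$.*

For $|x|=1$, part (b) gives $M_x=c_2e^{-\theta\tau_x}\sum_yW_y$, where the sum is over the children of $x$ and is independent of $\tau_x$. These $d$ variables are thus independent, positive, and arbitrarily small with positive probability. It follows that $P(M_x>M/2)>0$. By (c),
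$$\liminf_Ne_{rc}(N)\ge P(M_x>M/2)>0.\qquad∎$$

### 5.3. Proof of Theorem 2

**Necessity.** Let $u,v$ be adjacent. An edge other than $uv$ has *level* $h$ if its nearer endpoint is at distance $h$ from $\{u,v\}$. There are $b^{h+1}$ such edges on each side of $uv$.

Under $P_u$, the event $G_2=\{u,v\}$ has probability $1/d$. Let $Q_u$ be the law conditioned on this event, with the clock restarted at the infection of $v$. By memorylessness, the remaining delays are independent and exponential. At level $h$ their rate is $\lambda_h$ on the side of $u$ and $\lambda_{h+1}$ on the side of $v$. Define $Q_v$ symmetrically. Then
$$\omega_N(u,v)\ge\frac1d\sum_A\min\{Q_u(G_N=A),\,Q_v(G_N=A)\}.\tag{10}$$

Under both laws, $G_N$ is the same function of the remaining delays at levels below $N$. Let $\varphi_u,\varphi_v$ be the joint densities of these delays. The sum in (10) is at least $\int\min\{\varphi_u,\varphi_v\}$. By the Cauchy–Schwarz inequality, this integral is at least $\frac12(\int\sqrt{\varphi_u\varphi_v})^2$.

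Each edge of level $h$ contributes the factor $2\sqrt{\lambda_h\lambda_{h+1}}/(\lambda_h+\lambda_{h+1})\le1$ to $\int\sqrt{\varphi_u\varphi_v}$. Proposition 1(b) now gives the lower bound (4). The product in (4) is positive when the series in (3) converges, because
$$1-\frac{4\lambda_h\lambda_{h+1}}{(\lambda_h+\lambda_{h+1})^2}\le\Big(1-\frac{\lambda_{h+1}}{\lambda_h}\Big)^2.$$

**Sufficiency.** If $\lambda_\infty=0$, apply Theorem 1 and Proposition 1(a). From now on assume $\lambda_\infty>0$ and (3).

*Step 1: measuring a rate from subtree sizes.* For each $x\ne v^*$, fix two children $x1,x2$ of $x$, and two children $xi1,xi2$ of each $xi$. Define
$$Y_x=\log\frac{M_{x11}}{M_{x21}}\cdot\log\frac{M_{x12}}{M_{x22}}.\tag{11}$$
The only randomness shared by the two factors is $\tau_{x2}-\tau_{x1}$. The mean of $Y_x$ therefore isolates a single rate.

**Lemma 5.** *Let $\lambda_\infty>0$ and $\mu_h=2\theta^2/\lambda_h^2$. The variable $Y_x$ is determined by the delays in $T_x$, and $EY_x=\mu_{|x|}$. There is a constant $C$ such that*
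$$|\mathrm{Cov}(Y_x,Y_y)|\le Cb^{-2(|y|-|x|)/3}\qquad\text{for all }x\ne v^*,\ y\in T_x.$$

*Step 2: separating two candidates.* Fix nodes $u,v$ at distance $\ell\ge1$, and a component of $G\setminus\{u\}$ that does not contain $v$. Let $V_h$, for $h\ge1$, be the set of its $b^{h-1}$ nodes at distance $h$ from $u$. These nodes are at distance $h+\ell$ from $v$, and their subtrees $T_x$ are the same for both sources. We use the same choice of children in (11) for both. Put
$$\delta_h=\mu_{h+\ell}-\mu_h,\qquad I_n=\sum_{h=1}^nb^{h-1}\delta_h^2,\qquad U_n=\sum_{h=1}^n\delta_h\sum_{x\in V_h}(Y_x-\mu_h).$$
Since the rates are non-increasing,
$$\delta_h\ge\mu_{h+1}\big(1-\lambda_{h+1}^2/\lambda_h^2\big)\ge\mu_0\big(1-\lambda_{h+1}/\lambda_h\big).$$
Thus (3) implies $I_n\to\infty$.

By Lemma 5, $E_uU_n=0$ and $E_vU_n=I_n$. The variables $Y_x$ and $Y_y$ are independent if $T_x$ and $T_y$ are disjoint. For $h\le j$, there are $b^{j-1}$ pairs $x\in V_h$, $y\in V_j\cap T_x$. Writing $\beta_h=b^{(h-1)/2}\delta_h$, we obtain under either source
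$$\mathrm{Var}\,U_n\le2C\sum_{h\le j\le n}\delta_h\delta_jb^{j-1}b^{-2(j-h)/3}=2C\sum_{h\le j\le n}\beta_h\beta_jb^{-(j-h)/6}\le C'I_n.$$
The last step uses $2\beta_h\beta_j\le\beta_h^2+\beta_j^2$, and $C'$ does not depend on $n$.

Let $U_{n,N}$ be obtained from $U_n$ by replacing each $M_z$ in (11) with $|G_N\cap T_z|$. Set $U_{n,N}=0$ if one of these counts vanishes. This statistic is a function of the snapshot. For fixed $n$, Lemma 4(c) shows that $U_{n,N}\to U_n$ in probability under both sources. For $n$ with $I_n>0$, Chebyshev's inequality gives
$$\limsup_N\omega_N(u,v)\le\limsup_N\big[P_u(U_{n,N}\ge I_n/2)+P_v(U_{n,N}\le I_n/2)\big]\le\frac{8C'}{I_n}.$$
Letting $n\to\infty$, we conclude that
$$\omega_N(u,v)\to0\qquad\text{for all }u\ne v.\tag{12}$$

*Step 3: reducing to finitely many candidates.* Fix $R\ge1$. Consider the equivariant estimator that maximizes the likelihood among the infected nodes within distance $R$ of $\hat v_{rc}$. It can fail in only two ways.

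- The rumor center has depth greater than $R$. Its ancestor $x$ at depth $R$ then satisfies $|G_N\cap T_x|\ge N/2$.
- Some $v\ne v^*$ within distance $2R$ of $v^*$ satisfies $P(G_N|v)\ge P(G_N|v^*)$. For each such $v$, this has probability at most $\omega_N(v^*,v)$.

By Proposition 1(a), Lemma 4(c) and (12),
$$\limsup_Ne_{ml}(N)\le P\Big(\max_{|x|=R}M_x\ge M/2\Big).$$
Since $M>0$, Lemma 4(d) shows that the right side tends to zero as $R\to\infty$. ∎

### 5.4. Proof of Theorem 3

Rescaling time does not change $G_N$, so take $\lambda_0=1$. For $i=j-h\ge0$, the inequalities $1+z\ge z^\alpha$ and $p\ge b^\alpha$ give
$$b^h(1+Lb^{-j})p^i\ge(1+Lb^{-i})p^i\ge L^\alpha.$$
Thus $\Phi(L)\ge L^\alpha$, and Theorem 1 gives the upper bound in (a).

For the lower bounds we use (10). Let $Q_*$ be the law of the process started from $\{u,v\}$ in which edges of level $h$ have rate $p^{-h}$ on both sides. The rate of every edge under $Q_u$ or $Q_v$ lies between $1/p$ and $1$ times its rate under $Q_*$.

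Each successive infection therefore has, under $Q_u$ and $Q_v$, at least $1/p$ times its conditional probability under $Q_*$. Summing over infection orders gives $\omega_N(u,v)\ge p^{-(N-2)}/d$. This completes (a) for $p\ge b$.

Now let $1<p<b$.

**Lemma 6.** *Let $\lambda_h=p^{-h}$ with $1<p<b$. For $t\ge0$, $m(t)$ equals the series in (5). The function $m$ is convex on $\mathbb R$, $m(pt)/m(t)\to b$ as $t\to\infty$, and $t_N=O(N^\alpha)$.*

In particular, $m(t_N)=N/2$ and $t_N\to\infty$. The remaining bound in (a) follows from (b), which we prove next.

**Lower bound on $e_{ml}$.** Let $A\supseteq\{u,v\}$ be connected with $N$ nodes, and let $A_u,A_v$ be its parts on the two sides of $uv$. Let $\pi(A_u,t)$ be the $Q_*$-probability that the infected set on the side of $u$ equals $A_u$ at time $t$, and define $\pi(A_v,t)$ likewise. Requiring that no infection occur on that side before time $(p-1)s$ gives
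$$\pi(A_u,ps)\ge e^{-b(p-1)s}\pi(A_u,s).$$

Let $\Gamma_u(A)$ and $\Gamma_*(A)$ be the total rates of leaving $A$ under $Q_u$ and $Q_*$, so that $p\Gamma_u(A)\ge\Gamma_*(A)$. The probability of visiting $A$ equals the exit rate times the expected time spent in $A$. Substituting $t=ps$, we get
$$Q_u(G_N=A)=\Gamma_u(A)\int_0^\infty\pi(A_u,t)\pi(A_v,t/p)\,dt\ \ge\ \Gamma_*(A)\int_0^\infty e^{-b(p-1)s}\pi(A_u,s)\pi(A_v,s)\,ds.$$
The same lower bound holds for $Q_v$.

Let $\zeta$ be the time at which the infected set reaches size $N+1$. Its density under $Q_*$ is $\sum_A\Gamma_*(A)\pi(A_u,s)\pi(A_v,s)$. Hence (10) gives, for every $s>0$,
$$\omega_N(u,v)\ge\frac1d\,e^{-b(p-1)s}\,Q_*(\zeta\le s).$$

Take $s=(1+\eta)t_N/p$ with $0<\eta<p-1$. Under $Q_*$, the number $|G(s)|-2$ is a sum of $2b$ independent copies of $Z(s)$. By Lemma 6, its mean satisfies
$$2b\,m(s)\ge(1+\eta)\,2b\,m(t_N/p)=(1+\eta+o(1))N.$$
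Since $m(s)\le N$, Lemma 3 with $L=N$ shows that $Q_*(\zeta\le s)\to1$. Applying Proposition 1(b) and letting $\eta\downarrow0$ yields
$$\limsup_N\frac{-\log e_{ml}(N)}{t_N}\le b\Big(1-\frac1p\Big).\tag{13}$$

**Upper bound on $e_{rc}$.** Fix $\eta>0$ so small that $\kappa:=1-\eta-(1+\eta)/p>0$, and put $t=(1-\eta)t_N$. If the rumor center fails, then $|G_N\cap T_x|\ge N/2$ for some neighbor $x$ of $v^*$. Either $G_N\subseteq G(t)$ or $G(t)\subseteq G_N$, so one of the events
$$\mathcal E_1=\{|G(t)\cap T_x|\ge N/2\},\qquad\mathcal E_2=\{|G(t)\setminus T_x|\le N/2\}$$
occurs.

Fix $n\ge1$ and let $L=Nb^{-n}$. For $|y|=n+1$, the processes $Z_y(s)=|G(S_{\bar y}+p^ns)\cap T_y|$ are independent copies of $Z$. They are also independent of the delays at depths at most $n$. By Lemma 6, $m(t_N/p^n)\sim L/2$. For large $N$, Lemma 3 therefore applies at all times up to $t_N/p^n$, with $\Phi(L)\ge N^\alpha p^{-n}$. Below, $c_\eta>0$ depends only on $\eta$ and $d$.

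For $\mathcal E_1$, we have
$$|G(t)\cap T_x|\le b^n+\sum_{y\in T_x,\ |y|=n+1}Z_y(t/p^n).$$
The sum has $b^n$ terms, and by convexity its mean is at most $(1-\eta+o(1))N/2$. On $\mathcal E_1$ it exceeds its mean by at least $\eta N/4$ when $N$ is large. Lemma 3 gives
$$P(\mathcal E_1)\le2\exp\big(-c_\eta(b/p)^nN^\alpha\big).\tag{14}$$

For $\mathcal E_2$, we have
$$|G(t)\setminus T_x|\ge\sum_{y\notin T_x,\ |y|=n+1}Z_y\big((t-S_{\bar y})/p^n\big).$$
Let $\bar S$ be the average of $S_{\bar y}$ over these $b^{n+1}$ nodes, and condition on the delays at depths at most $n$. If $\bar S\le\kappa t_N$, then $t-\bar S\ge(1+\eta)t_N/p$. By convexity, the conditional mean of the sum is then at least
$$b^{n+1}m\big((t-\bar S)/p^n\big)\ge(1+\eta)\,b^{n+1}m(t_N/p^{n+1})=(1+\eta+o(1))N/2.$$
Lemma 3 thus bounds $P(\mathcal E_2,\ \bar S\le\kappa t_N)$ by the right side of (14), after decreasing $c_\eta$ if necessary.

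Finally, $\bar S$ is a sum of $n$ independent variables. The $j$-th is the average of the $b^j$ delays at depth $j$ outside $T_x$, so it has a gamma law with rate $b^jp^{-(j-1)}\ge b$. Hence $Ee^{\beta\bar S}<\infty$ for $0<\beta<b$, and
$$P(\bar S>\kappa t_N)\le C_{n,\beta}\,e^{-\beta\kappa t_N}.$$

Since $b>p$ and $t_N=O(N^\alpha)$, we can fix $n$ so that $c_\eta(b/p)^nN^\alpha\ge bt_N$ for all large $N$. A union bound over $x$ gives $\liminf_N(-\log e_{rc}(N))/t_N\ge\beta\kappa$. Let $\beta\uparrow b$ and $\eta\downarrow0$. Together with (13) and $e_{ml}\le e_{rc}$, this proves (b). ∎

## 6. Numerical Examples

The following examples are calculated directly and involve no simulation.

**Exponential decay.** Take $d=5$ and $\lambda_h=2^{-h}$, which lies outside the range of [1]. The series in (5) equals $t+t^2/2$, so $t_N=\sqrt{N+1}-1$. Both estimators have error probability $\exp(-(2+o(1))\sqrt N)$.

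**Power-law decay.** Let $\lambda_h=(1+h)^{-\nu}$ with $\nu>0$. Then $\inf_hb^h\lambda_h>0$, and for all $j$,
$$(1+Nb^{-j})(1+j)^\nu\ge\min\{\sqrt N,\ (\tfrac12\log_bN)^\nu\}.$$
Theorem 1 gives $e_{rc}(N)\le2d\exp(-c(\log N)^\nu)$ for some $c=c(d,\nu)>0$.

**A snapshot on which the estimators differ.** Let $d=4$, $\lambda_0=\lambda_1=1$, and $\lambda_h=\varepsilon$ for $h\ge2$. Let the snapshot consist of a path $x,y,v,w$ and the three other neighbors of $w$. Its only rumor center is $w$. However, $v$ is the only node within distance two of all seven nodes, and its likelihood stays bounded below as $\varepsilon\downarrow0$. Any other source must use an edge of rate $\varepsilon$ while an edge of rate one is available, so its likelihood is $O(\varepsilon)$. For small $\varepsilon$, the MLE is $v$.

## 7. Discussion

Decay helps detection in two ways. When the rates tend to zero, the branches at the source become balanced, and the rumor center finds the source without knowing the rates. When they tend to a positive limit, the imbalance persists. The source can then still be found under (3), because the fluctuations of subtree sizes reveal the depth of a subtree.

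The results have limits. Theorem 2 assumes a known profile, and we give no efficient method for computing the exact MLE. The bound (2) is shown to have the optimal order in the exponent only for simple exponential decay, and Theorem 3 does not identify the constant for $p\ge d-1$. We do not treat non-monotone rates or graphs with cycles. The assumption $d\ge3$ is necessary: on the line, a snapshot of even size has a reflection that fixes no node, so every equivariant estimator fails with probability at least $1/2$.

## 8. Conclusions

On regular trees of degree at least three, we characterized the non-increasing rate profiles for which one snapshot identifies the source with probability tending to one. For the MLE with known rates the condition is (3), and for the rumor center it is $\lambda_h\to0$. Under simple exponential decay, the rumor center attains the optimal order of the error exponent for all $p>1$, and the optimal exponent to first order for $1<p<d-1$.

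## Appendix A. Proof of Lemmas

### Appendix A.1. Proof of Lemma 1

The process $B_h$ is dominated by the process with all rates equal to $\lambda_0$, whose mean is $e^{(b-1)\lambda_0t}$. Conditioning on the first split gives
$$f_h(t)=e^{-\lambda_ht}+\int_0^t\lambda_he^{-\lambda_h(t-w)}\,bf_{h+1}(w)\,dw.$$
This yields continuous differentiability and the first equality in (8). The second holds because $B_h$ jumps by $b-1$ at rate $\Lambda_h$, and $E\Lambda_h$ is continuous by dominated convergence. Thus $f_h'>0$. Every particle eventually splits, so $f_h\to\infty$.

By (7), at most $b^j$ particles have type below $j$. Therefore
$$\theta f_h\le f_h'\le(b-1)(\lambda_jf_h+\lambda_0b^j).$$
Letting $t\to\infty$ and then $j\to\infty$ gives $f_h'/f_h\to\theta$. The first stated limit follows from (8), and the second from integrating $f_h'/f_h$. ∎

### Appendix A.2. Proof of Lemma 2

Fix $h,t,s$ as in the statement. All functions below are considered on $[0,t]$, with $j\ge h$. Put $q=k_jf_j'/(\lambda_jg_j)$, which takes values in $[0,q_j]$. By (8),
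$$bg_{j+1}=g_j+f_j'/\lambda_j=g_j(k_j+q)/k_j.\tag{A1}$$
With (9), this gives $g_{j+1}/k_{j+1}\le g_j/k_j$. As $g_h$ is increasing, it follows that $y_j:=1+sg_j/k_j$ is positive on $[0,t]$ for every $j\ge h$.

Let $\psi_j=y_j^{-k_j}$. Differentiating, then using the weighted arithmetic–geometric mean inequality and (A1), we get
$$\psi_j+\frac{\psi_j'}{\lambda_j}=y_j^{-k_j}\Big(1-q+\frac q{y_j}\Big)\ge y_j^{-(k_j+q)}=\Big(1+\frac{sbg_{j+1}}{k_j+q}\Big)^{-(k_j+q)}\ge\psi_{j+1}^b.$$
The last step holds because $k_j+q\le bk_{j+1}$ and $k\mapsto(1+z/k)^{-k}$ is non-increasing for $k>\max\{0,-z\}$. Also $\psi_j(0)\ge e^{-sg_j(0)}$. Hence, for $t'\le t$,
$$\psi_j(t')\ge e^{-\lambda_jt'-sg_j(0)}+\int_0^{t'}\lambda_je^{-\lambda_j(t'-w)}\psi_{j+1}(w)^b\,dw.\tag{A2}$$

Let $\phi_{j,n}(t')$ be the expectation of $e^{-s(B_j(t')+ab^{-j})}$ restricted to the event that all particles at time $t'$ have type below $j+n$. Then $\phi_{j,0}=0$. Conditioning on the first split shows that $\phi_{j,n+1}(t')$ equals the right side of (A2) with $\phi_{j+1,n}$ in place of $\psi_{j+1}$. By induction on $n$, we have $\phi_{j,n}\le\psi_j$ for all $j\ge h$. Monotone convergence as $n\to\infty$ finishes the proof. ∎

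### Appendix A.3. Proof of Lemma 3

We apply Lemma 2 with
$$a=L,\qquad w_h=\Phi(L)b^{-h},\qquad(b-1)k_h=\max\{1,\ \tfrac12+\tfrac14w_h\}.$$
By (1), $\lambda_j\le\lambda_h(1+Lb^{-j})/w_h$ for $j\ge h$. Also $\lambda_j\le\lambda_h$. Summing these bounds over the particles and using (7) and (8) gives
$$f_h'\le(b-1)\lambda_hg_h\min\{1,1/w_h\}.$$

If $w_h\le2$, then $k_h=k_{h+1}=1/(b-1)$, and (9) holds with $q_h=1$. If $w_h>2$, then $(b-1)k_h\le w_h/2$ and
$$(b-1)bk_{h+1}\ge\tfrac b2+\tfrac14w_h=(b-1)(k_h+\tfrac12),$$
so (9) holds with $q_h=1/2$.

Let $t\ge0$ satisfy $m(t)\le L$. Then $g_0(t)\le3(b-1)L$. For $|s|\le k_0/2$, apply Lemma 2 with parameter $s/(3(b-1)L)$. Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
$$E\exp\Big(-\frac{s\,(Z(t)-m(t))}{3L}\Big)\le e^{s^2/k_0}.$$
This is trivial for $t<0$. Multiplying over the copies and applying Markov's inequality with $s=\pm\varepsilon k_0/6$ bounds the required probability by $2\exp(-\varepsilon^2\ell k_0/36)$. Finally, $k_0\ge\Phi(L)/(4(b-1))$. ∎

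### Appendix A.4. Proof of Lemma 4

Since $f_h'\le(b-1)\lambda_hf_h$, Lemma 2 applies with $a=0$, $k_h=1/(b-1)$ and $q_h=1$. It gives
$$Ee^{-sB_h(t)/f_h(t)}\le(1+(b-1)s)^{-1/(b-1)}\qquad\text{for }s>-1/(b-1).\tag{A3}$$
Comparing second-order terms at $s=0$ shows that $EB_h(t)^2\le bf_h(t)^2$.

We first prove that $B_h(t)/f_h(t)$ converges in $L^2$. Fix $n$, and let $\sigma_1,\dots,\sigma_{b^n}$ be the birth times of the particles of type $h+n$. Up to an error of at most $b^n$,
$$B_h(t)=\sum_{i:\,\sigma_i\le t}B^{(i)}(t-\sigma_i),$$
where the $B^{(i)}$ are independent copies of $B_{h+n}$, independent of the birth times.

Divide this sum by $f_h(t)$. By Lemma 1, its conditional mean given the birth times converges boundedly to
$$H_n=\rho_h\cdots\rho_{h+n-1}\sum_ie^{-\theta\sigma_i}.$$
Put $z_j=\theta/\lambda_j\le b-1$. The upper limit of its expected conditional variance is at most
$$b\,E\sum_i\big(\rho_h\cdots\rho_{h+n-1}e^{-\theta\sigma_i}\big)^2=b\prod_{j=h}^{h+n-1}\frac{(1+z_j)^2}{b(1+2z_j)}\le b\Big(\frac23\Big)^n.\tag{A4}$$
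Indeed, each factor is increasing in $z_j$ and so is at most $b/(2b-1)\le2/3$. Hence $\limsup_tE(B_h(t)/f_h(t)-H_n)^2\le b(2/3)^n$. Since $n$ is arbitrary, $B_h(t)/f_h(t)$ is Cauchy in $L^2$. Let $W_x$ be the limit for the copy (6).

(a) Passing to the limit gives $EW_x^2\le b$ and the bound (A3) for $W_x$ when $s\ge0$. Thus
$$P(W_x\le\varepsilon)\le e\,Ee^{-W_x/\varepsilon}\le e\,\varepsilon^{1/(b-1)}.$$
These bounds are uniform in $x$. They imply positivity and (a).

(b) The copy (6) is independent of $S_{\bar x}$. Lemma 1 therefore gives
$$(b-1)\,|G(t)\cap T_x|/f_0(t)\to M_x\quad\text{in probability}.\tag{A5}$$
The count for $T_x$ differs by at most one from the sum of the counts for the subtrees of its children. The joint law of all counts is invariant under automorphisms fixing $v^*$. Both claims in (b) follow by taking limits.

(c) For rational $c>0$ and large $N$, define $t(c,N)$ by $f_0(t(c,N))=(b-1)cN$. By (A5), in probability,
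$$|G(t(c,N))\cap T_x|/N\to cM_x,\qquad|G(t(c,N))|/N\to cM.$$
Every subsequence has a further subsequence along which these limits hold almost surely for all rational $c>0$. Along it, for rational $c<1/M<c'$, we eventually have
$$G(t(c,N))\subseteq G_N\subseteq G(t(c',N)).$$
All limit points of $|G_N\cap T_x|/N$ along that subsequence thus lie in $[cM_x,c'M_x]$. Letting $c,c'\to1/M$ proves (c).

(d) The computation in (A4) gives $E\sum_{|x|=R}M_x^2\le db(2/3)^{R-1}$, which tends to zero. ∎

### Appendix A.5. Proof of Lemma 5

By the definition of $M_z$,
$$Y_x=(D+X_1)(D+X_2),\qquad D=\theta(\tau_{x2}-\tau_{x1}),\qquad X_j=\log W_{x1j}-\log W_{x2j}.$$
The variables $D,X_1,X_2$ are determined by delays in $T_x$. They are independent and centered, so $EY_x=ED^2=2\theta^2/\lambda_{|x|}^2$.

By Lemma 4(a) and $\theta/\lambda_h\le b-1$, every moment of these variables, and hence of $Y_x$, is bounded uniformly in $x$. This proves the covariance bound when $n:=|y|-|x|\le2$.

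Let $n\ge3$. If $y$ lies in none of the four subtrees $T_{xij}$, then $Y_x$ and $Y_y$ are independent. Otherwise, say $y\in T_z$ with $z=xij$. Resample the delays in $T_y$ independently, and mark the new quantities with a prime. Then $Y_x'$ has the law of $Y_x$ and is independent of $Y_y$. With $\Delta=\log W_z-\log W_z'=\log(M_z/M_z')$,
$$|\mathrm{Cov}(Y_x,Y_y)|=|E[(Y_x-Y_x')Y_y]|\le E\big[|\Delta|\,|D+X_{3-j}|\,|Y_y|\big].\tag{A6}$$

Put $\xi=M_y/M_z$ and $\xi'=M_y'/M_z'$. By Lemma 4(b), $M_z$ is the sum of $M_w$ over the $b^{n-2}$ nodes $w\in T_z$ at depth $|y|$. Symmetry gives $E\xi=E\xi'=b^{2-n}$. Only the term $w=y$ changes under resampling, so $M_z(1-\xi)=M_z'(1-\xi')$.

If $\xi,\xi'\le1/2$, it follows that $|\Delta|\le2|\xi-\xi'|$. In every case, $J:=\min\{1,|\Delta|\}\le2(\xi+\xi')$, and therefore
$$EJ^{3/2}\le EJ\le4b^{2-n}.$$
Since $|\Delta|\le J(1+|\Delta|)$, Hölder's inequality bounds (A6) by
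$$\|J\|_{3/2}\,\big\|(1+|\Delta|)(D+X_{3-j})Y_y\big\|_3\le Cb^{-2n/3}.$$
The second norm is bounded by the uniform moment estimates above. ∎

### Appendix A.6. Proof of Lemma 6

Here $f_1(t)=f_0(t/p)$, so (8) becomes
$$m'(t)=1+b\,m(t/p)-m(t),\qquad m(0)=0.$$
This equation and the recursion for its Taylor coefficients appear in [9]. The series in (5) is entire and satisfies the equation, and Gronwall's inequality gives uniqueness.

Each split increases $\Lambda_0$, because $b>p$. Thus $m'=E\Lambda_0$ is positive and non-decreasing on $[0,\infty)$, and $m$ is convex on $\mathbb R$. Since $\theta=0$, Lemma 1 gives $f_0(t/p)/f_0(t)\to1/b$, and hence $m(pt)/m(t)\to b$.

Finally, let $H$ be the least integer with $b^{H-1}\ge N$. A node at depth $H$ has mean infection time less than $p^H/(p-1)$. By Markov's inequality,
$$m\big(2p^H/(p-1)\big)\ge b^{H-1}/2\ge N/2.$$
Therefore $t_N\le2p^H/(p-1)\le2p^2N^\alpha/(p-1)$. ∎
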